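\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\kd}{k_{\rm d}}
\newcommand{\ks}{k_{\rm s}}
\newcommand{\vL}{v_{\rm L}}
\newcommand{\Dst}{D_{\rm st}}
\newcommand{\Dsf}{D_{\rm sf}}
\newcommand{\Th}{T_{\rm h}}
\newcommand{\Ja}{J_{\rm a}}
\newcommand{\Jlin}{J_{\rm lin}}
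\newcommand{\Jopt}{J_{\rm opt}}

\title{\LARGE \bf
On the Price of Safety in Connected Cruise Control: \\
Asymptotic Limits of Tuning, Filtering and Preview
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automated vehicles smooth traffic by letting their following distance absorb speed fluctuations, while safety forbids this distance to become small.
We determine how much smoothing is compatible with a safe time headway when the mean spare distance $\Delta$ is large.
Performance is evaluated for a leader whose speed is a bounded function of a stationary, uniformly ergodic Markov process with nonzero long-run variance, whereas safety is required for every speed profile in the same range.
We prove that the least speed variance is of order $1/\Delta$ for safe linear controllers, which include the designs certified by the time headway \emph{safety chart}, and of order $1/\Delta^2$ for arbitrary controllers.
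Standard connected cruise control with a \emph{safety filter} reaches the latter order up to a logarithm.
For both classes we find the exact leading constants, without preview and with long preview.
In particular, knowing the leader's entire future reduces the optimal variance by the asymptotic factor $6.46\ldots$, and no form of connectivity can do better.
The results extend to the tail of a long vehicle string in which each vehicle keeps only a fixed mean spare distance.
\end{abstract}

\section{INTRODUCTION}

A main reason to automate driving is that a few well-controlled vehicles can damp the speed fluctuations of the traffic behind them~\cite{Stern}.
Connected automated vehicles (CAVs) may also receive data from beyond their line of sight, which is used by {\em connected cruise control (CCC)}~\cite{Ge}.
Yet a vehicle can only drive more steadily than its leader if the distance between them varies.
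Smoothing therefore competes with safety, and the two are reconciled by spending road space.

Control barrier functions (CBFs)~\cite{Ames} offer two ways to make CCC safe.
Molnar, Orosz and Ames~\cite{MOA}, building on~\cite{He}, derived {\em safety charts} that identify safe parameters, and {\em safety filters} that override unsafe ones when needed.
They left the choice between the two to the user.
Later work found that safe gains leave little room for exploiting connectivity~\cite{Chen}.
Nonlinear controllers that are both safe and string stable are now available~\cite{Theodosis,Trakas}, and the space needed for smoothing has been studied for freeway emissions~\cite{Ji} and for linear string stability~\cite{Korbmacher}.
To our knowledge, however, it is not known how well the best safe controller can perform, how far tuning and filtering are from it, or how much connectivity can add.

Related trade-offs have been studied elsewhere.
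An inverse-square law links power and delay in wireless buffers~\cite{Berry}.
In queues, dynamic pricing outperforms static pricing by a power of the system size~\cite{Kim}, and the Brownian drift control problem used there also underlies one of our constants.
The least energy needed to follow a Brownian path has been investigated in a strip~\cite{LS,LP}, and under a one-sided constraint with no cost on distance~\cite{LN}.
Pursuit with and without foresight was compared in~\cite{LS,LN}.

In this paper, we answer the three questions above for stationary, uniformly ergodic traffic, in the limit of large mean spare distance $\Delta$.
We make three contributions.
First, we find the least speed variance of safe linear controllers of any order, which decays as $1/\Delta$ even with unlimited preview.
Second, we show that the safety filter of~\cite{MOA} achieves $O(\Delta^{-2}\log\Delta)$.
Thus, up to a logarithm, tuning needs the square of the distance that filtering needs.
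The same holds when acceleration is the performance measure.
Third, we find the sharp limit of the speed variance over all controllers, with no preview and with unlimited preview.
The latter rests on an exact formula for the best safe trajectory behind any given leader.
The results cover strings of CAVs, where $\Delta$ is large even if each vehicle's share is small.

\section{CONNECTED CRUISE CONTROL}
\label{sec:CCC}

Consider ${N \geq 1}$ CAVs that follow a lead vehicle of speed ${v_0=\vL}$ on a single lane:
\begin{equation}
    \dot{D}_i = v_{i-1}-v_i, \quad \dot{v}_i = u_i, \quad i=1,\ldots,N,
\label{eq:system}
\end{equation}
where $D_i$ is the distance, $v_i$ is the speed, and resistance forces are assumed to be compensated.
We omit the index if ${N=1}$.
Every measurable profile ${\vL:\R\to[0,\bar{v}]}$ is called {\em admissible}.
Given a safe distance $\Dsf$ and a safe time headway ${\Th>0}$, we define the {\em margins}:
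\begin{equation}
    z_i = D_i-\Dsf-\Th v_i, \quad Z = z_1+\cdots+z_N.
\end{equation}
A controller is {\em safe} if ${z_i(t)\geq0}$ for all $i$, all $t$ and all admissible profiles.
This is the strictest of the three criteria in~\cite{MOA}.

For one CAV, the CCC law without acceleration feedback reads:
\begin{align}
\begin{split}
    \kd & = A\big(V(D)-v\big)+B(\vL-v), \\
    V(D) & = \min\{\kappa(D-\Dst),\bar{v}\},
\end{split}
\label{eq:CCC}
\end{align}
with ${A,\kappa>0}$ and ${B\geq0}$.
The safety chart~\cite[Thm.~3]{MOA} states that ${u=\kd}$ preserves ${z\geq0}$ if ${v,\vL\in[0,\bar{v}]}$, ${\kappa\leq1/\Th}$, ${\Dst>\Dsf}$ and:
\begin{equation}
    A\kappa(\Dst-\Dsf) \geq |1/\Th-B|\,\bar{v}.
\label{eq:chart}
\end{equation}
The safety filter, with a fixed CBF gain ${\alpha>0}$, is:
\begin{equation}
    u = \min\{\kd,\ks\}, \quad \ks = (\vL-v+\alpha z)/\Th.
\label{eq:filter}
\end{equation}
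It yields ${\dot{z}\geq-\alpha z}$, hence it preserves ${z\geq0}$ for any $\kd$.

While safety concerns the worst case, performance concerns typical traffic.
The following model is assumed throughout.

\begin{assumption} \label{as:traffic}
The speed ${\vL(t)\in[0,\bar{v}]}$ is a function of a traffic state $\xi(t)$, ${t\in\R}$, which is a measurable stationary Markov process unaffected by the CAVs.
Its transition law converges to the stationary law exponentially in total variation, uniformly in the initial state.
With ${v^*=\E\vL}$ and ${w=\vL-v^*}$, we have:
\begin{equation}
    \sigma^2 = \int_{-\infty}^{\infty}\E[w(0)w(t)]\dd t > 0.
\end{equation}
\end{assumption}

In particular, ${0<v^*<\bar{v}}$.
Irreducible finite-state chains are uniformly ergodic in this sense, and they remain so if a finite window of their history is added to the state.
Thus $\xi$ can describe a leader with continuous speed, together with a fixed number of vehicles farther ahead whose speeds the leader repeats with delay.

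We denote long-run averages by:
\begin{equation}
    \av{f} = \limsup_{t\to\infty}\frac1t\int_0^t\E f(s)\dd s.
\label{eq:average}
\end{equation}
Road space is measured by $\av{Z}$, and smoothness by the fluctuations passed on to the traffic behind:
\begin{equation}
    J = \av{(v_N-v^*)^2}, \quad \Ja = \av{\dot{v}_N^2}.
\end{equation}
We will use the position fluctuations ${X_0(t)=X(t)=\int_0^tw}$ and ${X_i=X_{i-1}-D_i+\Dsf+\Th v^*}$, which satisfy:
\begin{equation}
    \dot{X}_i = v_i-v^*, \quad z_i = X_{i-1}-X_i-\Th\dot{X}_i.
\label{eq:positions}
\end{equation}

\begin{definition}
A {\em controller with preview} ${\theta\in[0,\infty]}$ is any measurable rule that generates a motion of~(\ref{eq:system}) for ${t\geq0}$ whose state at time $t$ is determined by $\xi(s)$, ${s\leq t+\theta}$.
It may use the traffic statistics and select the initial state, which must have finite mean.
The controller is {\em linear} if its motion is the steady-state response:
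\begin{equation}
    X_i = g_i*X-c_i, \quad t\in\R,
\label{eq:linear}
\end{equation}
where ${c_i\in\R}$, and $g_i$ is a finite signed measure supported in ${\{t\geq-\theta\}}$ with total mass one and finite first moment.
\end{definition}

The form~(\ref{eq:linear}) describes stable linear time-invariant closed loops driven by $\vL$, regardless of their order, delays and communication topology.
Already for ${\theta=0}$, a general controller may use the whole traffic state.
The case ${\theta=\infty}$ bounds what any connectivity could provide.

Despite the saturation in~(\ref{eq:CCC}), the designs certified by the safety chart for all admissible profiles are linear, because the chart presupposes ${v\geq0}$.

\begin{observation}
If ${u=\kd}$ keeps ${v\geq0}$ for all admissible profiles when started from any equilibrium ${v=\kappa(D-\Dst)\in[0,\bar{v}]}$, then these motions never activate the saturation.
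\end{observation}

Indeed, let $d$ be the impulse response from $\vL$ to ${D-\Dst}$ of the unsaturated loop, for which ${\int d=1/\kappa}$.
If the leader stops abruptly from a small equilibrium speed $\epsilon$, the response is unsaturated and ${v(t)=\epsilon d(t)}$.
Hence ${d\geq0}$, and ${\kappa\,d*\vL\leq\bar{v}}$ for every admissible profile.

Our goal is to find $\Jlin$ and $\Jopt$, the infima of $J$ over safe linear controllers and over all safe controllers, subject to ${\av{Z}\leq\Delta}$.
We let ${\Delta\to\infty}$ and allow $N$ and $\theta$ to depend on $\Delta$.
Positive constants $c$ and $C$ may change from line to line and depend only on the traffic model, $\bar{v}$, $\Th$ and $\alpha$.
We write ${x_\pm=\max\{\pm x,0\}}$.

\section{TRAFFIC FLUCTUATIONS}

Now we collect three tools, with proofs in the Appendix.
The first says that the leader's position fluctuates like a two-sided standard Brownian motion $\W$, scaled by $\sigma$.

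\begin{lemma} \label{lem:tail}
For ${0<\beta\leq1}$ and ${r\geq0}$, the variable:
\begin{equation}
    R_\beta(t) = \sup_{s\in\R}\big\{|X(t)-X(s)|-\beta|t-s|\big\}
\end{equation}
satisfies ${\Prob(R_\beta(t)>r)\leq Ce^{-c\beta r}}$.
Moreover, ${X^L(t)=X(L^2t)/L}$ converges in law to $\sigma\W$ as ${L\to\infty}$, uniformly on bounded intervals.
\end{lemma}

The second is an averaged It\^o formula, obtained by the perturbed test function method~\cite{Kushner}.
Here $\|\cdot\|$ is the supremum norm.

\begin{lemma} \label{lem:Ito}
Let $Y$ be adapted to $\xi$, with ${\dot{Y}=w-\nu}$ and ${\av{|Y|},\av{\nu^2}<\infty}$.
If ${f\in C^2(\R)}$ and $f,f',f''$ are bounded, then:
\begin{multline}
    \big|\av{2f(Y)\nu-\sigma^2f'(Y)}\big| \\
    \leq C\|f''\|+C\big(\|f'\|+\|f''\|\big)\av{|\nu|}.
\label{eq:Ito}
\end{multline}
\end{lemma}

The third reduces a string to a single vehicle.
Let $G$ denote convolution with the probability density ${e^{-t/\Th}/\Th}$, ${t\geq0}$.

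\begin{lemma} \label{lem:string}
(a) For every safe controller, ${Y=X-X_N}$ satisfies:
\begin{equation}
    \av{Y_+}\leq\av{Z}+C\sqrt{N}, \quad \av{Y_-}\leq C\sqrt{N}.
\label{eq:Y}
\end{equation}
(b) Let $z$ be the margin of a safe single CAV that is linear or starts at speed $v^*$.
In the latter case, extend its motion and the leader's to ${t<0}$ with speed $v^*$.
Then:
\begin{equation}
    X_i = G^i\Big(X-\frac{i}{N}z\Big)
\label{eq:share}
\end{equation}
defines a safe string with ${\av{z_i}\leq\av{z}/N}$, the same preview, and no larger $J$ and $\Ja$.
Linearity and the bounds ${v\in[0,\bar{v}]}$, ${|u|\leq\bar{v}/\Th}$ are inherited.
\end{lemma}

Finally, we introduce two classical constants.
Let $-\mu_0$ be the largest zero of the Airy function, ${\mu_0=2.3381\ldots}$, and let:
\begin{equation}
    \mu_\infty = \E\max_{t\in\R}\big\{\W(t)-t^2/4\big\} = 1.2551\ldots
\label{eq:muinf}
\end{equation}
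An integral formula for this expectation is due to~\cite{Daniels}.
Its value is ${2^{1/3}\cdot0.996193\ldots}$ by~\cite[(1.7), (2.5)]{Janson}.

We also need ${\psi(x)=\Ai(x-\mu_0)}$ and ${\phi=-\psi'/\psi}$ for ${x>0}$.
The Airy equation ${\psi''=(x-\mu_0)\psi}$ gives:
\begin{equation}
    \phi'-\phi^2 = \mu_0-x, \quad \phi'(x) = \frac{\int_x^\infty\psi^2}{\psi(x)^2} > 0.
\label{eq:Riccati}
\end{equation}
We have ${\phi\sim-1/x}$ as ${x\to0}$, while ${\phi\sim\sqrt{x}}$ and ${\phi'\to0}$ as ${x\to\infty}$.
The first identity in~(\ref{eq:Riccati}) is the known Bellman equation of Brownian drift control with quadratic effort and linear holding cost; cf.~\cite{Kim}.

\section{THE PRICE OF SAFETY}

Now we state the main results, which are summarized in Table~\ref{tab:results} and proved in the Appendix.
The lower bounds use only kinematics, so they remain valid under actuator lag, delay and input limits.
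The controllers that attain the upper bounds satisfy ${v_i\in[0,\bar{v}]}$ and ${|u_i|\leq\bar{v}/\Th}$.

\begin{table}
\caption{Least Speed Variance as $\Delta\to\infty$ with $N$ Fixed}
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
Safe controllers & No preview & Unlimited preview \\
\hline
linear & $\frac49\sigma^2v^*/\Delta$ & $\frac49\sigma^2v^*(1-v^*/\bar{v})/\Delta$ \\
arbitrary & $1.8936\,\sigma^4/\Delta^2$ & $0.2929\,\sigma^4/\Delta^2$
\end{tabular}
\end{center}
\label{tab:results}
\end{table}

\subsection{Safety by Tuning}

First, we find the best performance that safe linear control can offer.

\begin{theorem} \label{theo:linear}
Let Assumption~\ref{as:traffic} hold, ${\Delta\to\infty}$ and ${N=o(\Delta^2)}$.
For any preview:
\begin{equation}
    \Jlin \geq \Big(\frac49-o(1)\Big)\frac{\sigma^2v^*(1-v^*/\bar{v})}{\Delta},
\label{eq:linpreview}
\end{equation}
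with asymptotic equality if ${\theta/\Delta\to\infty}$.
If ${N+\theta=o(\Delta)}$, then:
\begin{equation}
    \Jlin \sim \frac49\,\frac{\sigma^2v^*}{\Delta}.
\label{eq:lincausal}
\end{equation}
Moreover, for any preview and large $\Delta$, every safe linear controller with ${\av{Z}\leq\Delta}$ has ${\Ja\geq c/\Delta^3}$.
\end{theorem}

By the Observation, these lower bounds apply to the designs certified by the chart~(\ref{eq:chart}).
A stopped leader uses up the margin in time $\Delta/v^*$, and a linear controller must respond on that time scale to harmless fluctuations, too.
The maneuvers in the proof can have arbitrarily small acceleration, so a fixed bound on $|\dot{v}_{\rm L}|$ in the safety requirement would not change the result.

\subsection{Safety by Filtering}

Typical traffic needs the much longer time $\Delta^2/\sigma^2$ to use up the margin.
A filter lets the desired controller operate near this time scale.

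\begin{theorem} \label{theo:filter}
Let Assumption~\ref{as:traffic} hold.
There is ${K>0}$ such that the following holds for large $\Delta$, with ${\gamma=K\Delta^{-2}\log\Delta}$.
Consider CCC~(\ref{eq:CCC}) with the filter~(\ref{eq:filter}) and:
\begin{align}
\begin{split}
    & A=2\gamma, \quad B=0, \quad \kappa=\gamma/2, \\
    & \Dst = \Dsf+\Th v^*+\Delta-1-v^*/\kappa,
\end{split}
\end{align}
started from the equilibrium of speed $v^*$.
This controller is safe, ${\av{z}\leq\Delta}$, and:
\begin{equation}
    J \leq C\,\frac{\log\Delta}{\Delta^2}, \quad \Ja \leq C\,\frac{\log^3\Delta}{\Delta^6}.
\label{eq:filterbounds}
\end{equation}
The same bounds are achieved for any $N$ through~(\ref{eq:share}).
\end{theorem}

These gains are string stable, as ${A\geq2(\kappa-B)}$, but the design is far outside the safety chart.
In fact, $\Dst$ is negative: the desired controller never commands a stop, and stopping is left to the filter.
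For a prescribed small $J$, tuning requires a margin of order $1/J$, whereas filtering needs at most order $\sqrt{\log(1/J)/J}$.

\subsection{Optimal Smoothing and the Value of Preview}

Next, we consider arbitrary controllers.
For a single CAV, let ${y=X_1+\Th\dot{X}_1}$.
By~(\ref{eq:positions}), safety means ${y\leq X}$ and the margin is ${X-y}$, while $\dot{y}^2$ equals ${(v-v^*)^2+\Th^2\dot{v}^2}$ plus a total derivative.
If the leader's trip is known in advance, the resulting trade-off has an exact solution, with no statistical assumption.

\begin{proposition} \label{prop:exact}
Let $X$ be any continuous function on ${[0,S]}$ and ${\lambda>0}$.
Define:
\begin{equation}
    e_X(s) = \min_{r\in[0,S]}\big\{X(r)+\lambda(r-s)^2/4\big\}.
\end{equation}
Then, over absolutely continuous $y$ with free endpoints:
\begin{equation}
    \min_{y\leq X}\int_0^S\!\big(\dot{y}^2+\lambda(X-y)\big)\dd t = \lambda\int_0^S\!(X-e_X)\dd t.
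\label{eq:exact}
\end{equation}
A minimizer, which satisfies ${|\dot{y}|\leq\lambda S/2}$, is:
\begin{equation}
    y(t) = \max_{s\in[0,S]}\big\{e_X(s)-\lambda(t-s)^2/4\big\}.
\label{eq:hull}
\end{equation}
\end{proposition}

In variational analysis, $e_X$ and~(\ref{eq:hull}) are called the Moreau envelope and the proximal hull of $X$~\cite{Rockafellar}.
The integrand on the right of~(\ref{eq:exact}) is the maximum of a path minus a parabola, which is how~(\ref{eq:muinf}) enters the following result.

\begin{theorem} \label{theo:optimal}
Let Assumption~\ref{as:traffic} hold, ${\Delta\to\infty}$ and ${N=o(\Delta^2)}$.
Then:
\begin{equation}
    \Jopt \sim \frac{4\mu^3}{27}\frac{\sigma^4}{\Delta^2}, \quad
    \mu = \begin{cases}
        \mu_0, & {\rm if}\ \theta/\Delta^2\to0, \\
        \mu_\infty, & {\rm if}\ \theta/\Delta^2\to\infty.
    \end{cases}
\label{eq:optimal}
\end{equation}
Moreover, for any preview and large $\Delta$, every safe controller with ${\av{Z}\leq\Delta}$ has ${\Ja\geq c/\Delta^6}$.
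\end{theorem}

Since $\Jopt$ is nonincreasing in $\theta$, it is of order $1/\Delta^2$ for every preview, and both bounds in~(\ref{eq:filterbounds}) are optimal up to logarithms.
For one CAV, the constant with $\mu_0$ is attained by the filter~(\ref{eq:filter}) with ${A=1/\Th}$, ${B=0}$ and a truncated version of the range policy:
\begin{equation}
    V(D) = v^*+\frac{\sigma^2}{L}\,\phi\Big(\frac{D-\Dsf-\Th v^*}{L}\Big),
\end{equation}
where ${L\sim3\Delta/(2\mu_0)}$.
This controller measures only $D$, $v$ and $\vL$.
Hence access to the whole traffic state brings no gain at leading order, and neither does a preview much shorter than $\Delta^2/\sigma^2$.
A much longer preview divides the variance by:
\begin{equation}
    (\mu_0/\mu_\infty)^3 = 6.46\ldots,
\end{equation}
or, equivalently, the required margin by $2.54\ldots$
These factors are the same for all traffic that satisfies Assumption~\ref{as:traffic}.

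Large individual gaps are not needed to reach this regime, because CAVs that communicate can share the margin by~(\ref{eq:share}).
Taking ${\Delta=N\delta}$ in Theorems~\ref{theo:linear} and~\ref{theo:optimal} gives the following limit on head-to-tail attenuation.

\begin{corollary}
Let Assumption~\ref{as:traffic} hold, fix ${\delta>0}$, and require safety and ${\av{z_i}\leq\delta}$ for each CAV.
As ${N\to\infty}$, the infimum of $J$ is asymptotic to ${4\mu^3\sigma^4/(27N^2\delta^2)}$, with ${\mu=\mu_0}$ for any fixed finite preview and ${\mu=\mu_\infty}$ for ${\theta=\infty}$.
Linear controllers satisfy ${J\geq c/(N\delta)}$ for large $N$ and any preview.
\end{corollary}

\section*{CONCLUSION}

We determined the least speed variance of safe car following for stationary, uniformly ergodic traffic and a large total margin.
Safe linear controllers obey an inverse law, arbitrary controllers obey an inverse-square law, and preview changes only the constants.
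A safety filter around a suitable range policy is asymptotically optimal among controllers without preview.
Our designs use the traffic statistics, in particular $v^*$, and those with preview assume it to be exact.
The constant for $\theta$ comparable to $\Delta^2/\sigma^2$, and the necessity of the logarithms in~(\ref{eq:filterbounds}), remain open.

\section*{APPENDIX}

We choose the unit of length so that ${\sigma=1}$.
Every sequence ${t\to\infty}$ has a subsequence along which the finitely many averages in a given argument converge.
We evaluate $\av{\cdot}$ along such a subsequence, which makes it linear.
As the original sequence is arbitrary, the resulting bounds on $J$, $\Ja$ and $\av{Z}$ hold for~(\ref{eq:average}).

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For a bounded function $q$ of the traffic state with zero mean, write ${q(t)=q(\xi(t))}$ and define:
\begin{equation}
    \Po q(\xi) = \int_0^\infty\E[q(t)\mid\xi(0)=\xi]\dd t.
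\end{equation}
This function is bounded by Assumption~\ref{as:traffic}, and ${\Po q(t)+\int_0^tq}$ is a martingale by the Markov property.
With ${q=w}$, we see that $X$ stays within a constant of a martingale with bounded increments over unit times.
The maximal Azuma--Hoeffding inequality and stationarity show that the oscillation of $X$ on an interval of length ${\ell\geq1}$ exceeds $r$ with probability at most $Ce^{-cr^2/\ell}$.

If ${R_\beta(t)>r}$, then for some integer ${n\geq0}$ the oscillation on ${\{|s-t|\leq(n+1)/\beta^2\}}$ exceeds ${r+n/\beta}$.
We sum over $n$ and use ${(\beta r+n)^2/(n+1)\geq2\beta r+n-1}$ to get the tail bound.

The functional central limit theorem holds for stationary, centered, square integrable sequences with positive long-run variance and uniform mixing coefficients satisfying ${\sum\varphi_n^{1/2}<\infty}$~\cite[Thm.~20.1]{Billingsley}.
It applies to ${\int_n^{n+1}w}$, whose coefficients decay exponentially.
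Stationarity extends it to negative times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Ito}]
Let $b$ be bounded, adapted and locally absolutely continuous with ${\int_0^t\E|\dot{b}|<\infty}$.
Writing ${b(s)=b(0)+\int_0^s\dot{b}}$ and using the martingale above gives:
\begin{equation}
    \E\!\int_0^t\!bq = \E\big[b(0)\Po q(0)-b(t)\Po q(t)\big]+\E\!\int_0^t\!\dot{b}\,\Po q.
\end{equation}
Hence ${\av{bq}=\av{\dot{b}\,\Po q}}$.
Since ${\E[w\,\Po w]=1/2}$, we may apply this both to $w$ and to ${q=w\,\Po w-1/2}$:
\begin{align}
\begin{split}
    \av{f(Y)w} & = \av{f'(Y)(w-\nu)\Po w} \\
    & = \tfrac12\av{f'(Y)}-\av{f'(Y)\nu\,\Po w} \\
    & \quad +\av{f''(Y)(w-\nu)\Po q}.
\end{split}
\end{align}
It remains to show that ${\av{f(Y)(w-\nu)}=0}$.
The integrand is the derivative of $F(Y)$ with ${F'=f}$ bounded, so ${\E|Y(t)|=o(t)}$ suffices.
Averaging ${|Y(t)|\leq|Y(s)|+\int_t^s|\dot{Y}|}$ over ${s\in[t,t+\ell]}$ with ${\ell\leq t}$ yields ${\E|Y(t)|=O(t/\ell+\sqrt{\ell t})}$ by the Cauchy--Schwarz inequality.
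We take ${\ell=t^{1/3}}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:string}]
(a) Solving~(\ref{eq:positions}), with $z_i$ set to zero for ${t<0}$, gives:
\begin{equation}
    Y = X-G^NX+\sum_{i=1}^NG^{N-i+1}z_i,
\end{equation}
up to a transient that decays exponentially in mean.
The sum is nonnegative, and its integral over ${[0,t]}$ is at most that of $Z$.
The kernel of $G^N$ is a probability density with mean $N\Th$, so ${|X-G^NX|\leq R_\beta+\beta N\Th}$.
Lemma~\ref{lem:tail} with ${\beta=N^{-1/2}}$ gives~(\ref{eq:Y}).

(b) Substitution into~(\ref{eq:positions}) gives ${z_i=G^{i-1}z/N\geq0}$.
Since ${G(X-z)}$ is the position fluctuation of the single CAV:
\begin{equation}
    v_i = \Big(1-\frac{i}{N}\Big)G^i\vL+\frac{i}{N}G^{i-1}v.
\end{equation}
In particular, ${v_N=G^{N-1}v}$.
The claims follow from Jensen's inequality and ${|\tfrac{\rm d}{{\rm d}t}G\vL|\leq\bar{v}/\Th}$.
\end{proof}

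\begin{proof}[Proof of Theorem~\ref{theo:linear}]
The covariance of $w$ decays exponentially.
Thus its Fourier transform $\Sigma$ is smooth and bounded, with ${\Sigma(0)=1}$.
With ${g=g_N}$, we have ${J=\frac1{2\pi}\int|\hat{g}|^2\Sigma}$ and ${c_N=\av{Z}\leq\Delta}$.

{\em Step 1: test maneuvers.}
Fix ${\epsilon\in(0,1)}$ and a Schwartz probability density $\rho$ such that $\hat\rho$ has compact support in ${\{\Sigma>1-\epsilon\}}$.
By Parseval's identity, ${g_\rho=g*\rho}$ satisfies:
\begin{equation}
    \|g_\rho\|_2^2\leq\frac{J}{1-\epsilon}, \quad \|\dot{g}_\rho\|_2^2\leq\frac{\Ja}{1-\epsilon}.
\label{eq:Parseval}
\end{equation}
Let $\Lambda$ have compact support, slopes in ${[-v^*,\bar{v}-v^*]}$ and ${\Lambda(0)=-3\Delta}$.
The profile ${\vL=v^*+\rho*\dot\Lambda}$ is admissible.
Safety and~(\ref{eq:positions}) imply ${X_i\leq GX_{i-1}}$, hence ${g_\rho*\Lambda-\Delta\leq G^N\rho*\Lambda}$.
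We evaluate this at ${t_0=N\Th}$.
As the kernel of $G^N$ has mean $t_0$ and variance $N\Th^2$, the right side is ${-3\Delta+O(\sqrt{N})}$.
Therefore:
\begin{equation}
    \Big|\int g_\rho(t_0-s)\Lambda(s)\dd s\Big| \geq (2-o(1))\Delta.
\label{eq:test}
\end{equation}

{\em Step 2: arbitrary preview.}
We choose a stop followed by driving at full speed:
\begin{equation}
    \Lambda(s) = -\big(3\Delta-v^*s_--(\bar{v}-v^*)s_+\big)_+.
\label{eq:triangle}
\end{equation}
The integral of $\Lambda^2$ is $9\Delta^3/v^*$ over ${s<0}$, and ${9\Delta^3/(v^*(1-v^*/\bar{v}))}$ over $\R$.
The Cauchy--Schwarz inequality,~(\ref{eq:Parseval}),~(\ref{eq:test}) and ${\epsilon\to0}$ give~(\ref{eq:linpreview}).

For $\Ja$, take instead ${\Lambda(s)=3\Delta F'(s/\Delta)}$, where ${F\in C_c^\infty}$, ${F'(0)=-1}$ and ${3|F''|\leq\min\{v^*,\bar{v}-v^*\}}$.
After integration by parts, the left side of~(\ref{eq:test}) is at most ${C\Delta^{5/2}\|\dot{g}_\rho\|_2}$.
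Thus ${\Ja\geq c/\Delta^3}$.

{\em Step 3: short preview.}
Let ${h(t)=\E[(v_N(0)-v^*)w(-t)]}$, so that ${\hat{h}=\hat{g}\Sigma}$.
Conditioning on the traffic up to time $\theta$ gives:
\begin{equation}
    |h(t)| \leq C\sqrt{J}\,e^{-c(-t-\theta)_+}.
\end{equation}
We have ${g_\rho=h*\rho_1}$, where ${\hat\rho_1=\hat\rho/\Sigma}$ defines a Schwartz function.
Consequently:
\begin{equation}
    \int_{-\infty}^{-\theta}|g_\rho| \leq C\sqrt{J}\int(1+|r|)|\rho_1(r)|\dd r.
\end{equation}
We apply this to the range ${s>t_0+\theta}$ in~(\ref{eq:test}), and~(\ref{eq:Parseval}) to ${0<s<t_0+\theta}$.
For the maneuver~(\ref{eq:triangle}), the range ${s>0}$ then contributes ${O(\Delta\sqrt{J(N+\theta)})=o(\Delta^{3/2})\sqrt{J}}$.
The Cauchy--Schwarz inequality on ${s<0}$ gives the lower bound in~(\ref{eq:lincausal}).

{\em Step 4: attainment.}
By Lemma~\ref{lem:string}(b), we may take ${N=1}$.
Let $p(r)$ be the probability density proportional to ${|\Lambda(-r)|}$ from~(\ref{eq:triangle}), on $\R$ for~(\ref{eq:linpreview}) and on ${r\geq0}$ for~(\ref{eq:lincausal}).
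Set ${X_1=G(p*X)-\Delta}$.
This needs preview $O(\Delta)$ and zero, respectively.
The margin has mean $\Delta$, and for every admissible profile:
\begin{align}
\begin{split}
    z(t) & = \Delta+\int p(r)\big(X(t)-X(t-r)\big)\dd r \\
    & \geq \Delta-\int p(r)\big(v^*r_++(\bar{v}-v^*)r_-\big)\dd r = 0.
\end{split}
\end{align}
Since $p$ is a fixed density dilated by $\Delta$, dominated convergence gives ${J\leq\frac1{2\pi}\int|\hat{p}|^2\Sigma\sim\|p\|_2^2}$.
This equals ${4v^*(1-v^*/\bar{v})/(9\Delta)}$ and ${4v^*/(9\Delta)}$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:filter}]
The filter guarantees ${z\geq0}$.
For large $\Delta$ we have ${V(\Dsf)>0}$.
Thus ${u\geq0}$ at ${v=0}$ and ${u\leq0}$ at ${v=\bar{v}}$, so ${v\in[0,\bar{v}]}$ and ${|u|\leq\bar{v}/\Th}$.

Let ${\tilde{v}=v-v^*}$ and ${d=D-\Dst-v^*/\kappa}$, so that ${z=\Delta-1+d-\Th\tilde{v}}$.
Then:
\begin{equation}
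    \dot{d} = w-\tilde{v}, \quad \dot{\tilde{v}} = \gamma^2d-2\gamma\tilde{v}-\eta,
\end{equation}
where ${\eta\geq0}$ collects the filter and the saturation:
\begin{equation}
    \eta = (\kd-\ks)_++\gamma^2(d-\bar{d})_+, \quad \bar{d} = \frac{2(\bar{v}-v^*)}{\gamma}.
\end{equation}
Let $(d_0,\tilde{v}_0)$ be the solution for ${\eta=0}$, and ${e=d-d_0}$.
Then:
\begin{equation}
    \ddot{e}+2\gamma\dot{e}+\gamma^2e = \eta, \quad e = (te^{-\gamma t})*\eta \geq 0.
\label{eq:error}
\end{equation}

The filter term of $\eta$ is at most $C$.
It is nonzero only if ${z\leq C}$, which implies ${d_0\leq d\leq-\Delta/2}$.
While ${d>\bar{d}}$, the quantity ${d+(\bar{v}-v)/(2\gamma)}$ has derivative ${\vL-\bar{v}\leq0}$.
Hence ${d-\bar{d}\leq\bar{v}/(2\gamma)\leq C\bar{d}}$ at all times, and ${\eta\leq C}$.
If ${d>\bar{d}}$ and ${|d_0|<\Delta/2}$, then ${e\geq d-\bar{d}+\bar{d}/2}$ because ${\Delta\leq\bar{d}}$.
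In that case ${d-\bar{d}\leq(1-c)e}$.
Altogether:
\begin{equation}
    \eta \leq (1-c)\gamma^2e+C\,\mathbf{1}\{|d_0|\geq\Delta/2\}.
\end{equation}
As $e$ and $\dot{e}$ are bounded in time, averaging~(\ref{eq:error}) gives ${\av\eta=\gamma^2\av{e}}$.
Therefore ${\av\eta\leq C\sup_t\Prob(|d_0(t)|\geq\Delta/2)}$.

To bound this probability, we write:
\begin{equation}
    d_0(t) = \int_0^\infty\!\gamma^2se^{-\gamma s}\big(X(t)-X((t-s)_+)\big)\dd s,
\end{equation}
so ${|d_0|\leq R_\beta+2\beta/\gamma}$.
Lemma~\ref{lem:tail} with ${\beta=\gamma\Delta/8}$ gives ${\av\eta\leq Ce^{-c\gamma\Delta^2}\leq C\Delta^{-10}}$ if $K$ is large.
It follows that ${\av{e}=o(1)}$.
As ${\av{d_0}=\av{\tilde{v}}=0}$, we get ${\av{z}\leq\Delta}$.

The maps from $\eta$ to $\dot{e}$ and $\ddot{e}$ are convolutions of total variation at most $C/\gamma$ and $C$.
Since ${\av{\eta^2}\leq C\av\eta}$, both $\av{\dot{e}^2}$ and $\av{\ddot{e}^2}$ are $O(\Delta^{-6})$.
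The map from $w$ to $\tilde{v}_0$ has kernel $\gamma^2te^{-\gamma t}$ and $\Sigma$ is bounded, so ${\av{\tilde{v}_0^2}\leq C\gamma}$ and ${\av{\dot{\tilde{v}}_0^2}\leq C\gamma^3}$.
Finally, ${\tilde{v}=\tilde{v}_0-\dot{e}}$ yields~(\ref{eq:filterbounds}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For absolutely continuous $y$, the function ${t\mapsto y(t)+\lambda(t-s)^2/4}$ has minimum $e_y(s)$.
Integrating its derivative from a minimizer to $s$ gives:
\begin{multline}
    y(s)-e_y(s) \leq \int_0^s\Big(\dot{y}(t)-\frac\lambda2(s-t)\Big)_+\dd t \\
    +\int_s^S\Big(-\dot{y}(t)-\frac\lambda2(t-s)\Big)_+\dd t.
\label{eq:pointwise}
\end{multline}
We integrate over $s$, exchange the integrals, and use ${\int_0^\infty(x-\lambda r/2)_+\dd r=x_+^2/\lambda}$:
\begin{equation}
    \lambda\int_0^S(y-e_y) \leq \int_0^S\dot{y}^2.
\label{eq:envelope}
\end{equation}
If ${y\leq X}$, then ${e_y\leq e_X}$, and~(\ref{eq:envelope}) proves ``$\geq$'' in~(\ref{eq:exact}).

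Now let $y$ be given by~(\ref{eq:hull}).
The definitions imply ${y\leq X}$ and ${e_y\geq e_X}$, hence ${e_y=e_X}$.
The function ${y(t)+\lambda(t-s)^2/4}$ is a maximum of affine functions of $t$.
It is thus convex, so~(\ref{eq:pointwise}) is an equality.
Almost everywhere, ${\dot{y}(t)=\lambda(s(t)-t)/2}$ with a maximizer ${s(t)\in[0,S]}$.
The integrands in~(\ref{eq:pointwise}) vanish unless $s$ lies between $t$ and $s(t)$, so restricting $s$ to ${[0,S]}$ loses nothing.
Thus~(\ref{eq:envelope}) is an equality, too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:optimal}]
We first study the cost:
\begin{equation}
    I_L = L^2J+\av{Z}/L, \quad L\to\infty.
\end{equation}
In the lower bounds, we may assume that $J$ and $\av{Z}$ are finite.

{\em Step 1: ${I_L\geq\mu_\infty-o(1)}$ if ${N=o(L^2)}$.}
Fix ${r_1,\ldots,r_n\in\R}$.
We apply~(\ref{eq:envelope}) to ${y=X_N=X-Y}$ with ${\lambda=L^{-3}}$.
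The integrand on the left is nonnegative.
If all points ${s_j=s+L^2r_j}$ lie in ${[0,S]}$, then:
\begin{multline}
    y(s)-e_y(s) \geq \max_j\big\{X(s)-X(s_j)-Lr_j^2/4\big\} \\
    -Y_+(s)-\sum_jY_-(s_j).
\end{multline}
Letting ${S\to\infty}$, stationarity and~(\ref{eq:Y}) give:
\begin{equation}
    I_L \geq \E\max_j\big\{-X^L(r_j)-r_j^2/4\big\}-Cn\sqrt{N}/L.
\end{equation}
Lemma~\ref{lem:tail} gives convergence in law and, with ${\beta=1/L}$, uniform integrability.
So the expectation tends to its Brownian counterpart.
The latter tends to $\mu_\infty$ as the $r_j$ exhaust the rationals.

{\em Step 2: ${I_L\geq\mu_0-o(1)}$ if ${N+\theta=o(L^2)}$.}
Fix ${\epsilon>0}$, and $x_1$ such that ${\phi>0}$ and ${\phi'\leq\epsilon}$ on ${[x_1,\infty)}$.
Choose a smooth, positive, nondecreasing $m$ whose derivative has compact support, with ${m(x)=x+\epsilon}$ on ${[0,x_1]}$ and ${m(x)\leq x+\epsilon}$ beyond $x_1$.
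Then ${\phi_\epsilon=\phi\circ m}$ satisfies:
\begin{equation}
    \phi_\epsilon'-\phi_\epsilon^2 \geq \mu_0-2\epsilon-x_+-C_\epsilon x_-.
\label{eq:subsolution}
\end{equation}
On ${[0,x_1]}$, this follows from~(\ref{eq:Riccati}).
Beyond $x_1$, it follows from ${\phi_\epsilon'\geq0}$ and ${\phi_\epsilon^2\leq\phi(x+\epsilon)^2\leq x+2\epsilon-\mu_0}$.
For ${x<0}$, it follows from Lipschitz continuity.

Now let ${Y(t)=X(t+\theta)-X_N(t)}$, which is adapted to the shifted process ${\xi(\cdot+\theta)}$.
By Lemma~\ref{lem:tail}, ${\E|X(\theta)|\leq C\sqrt{1+\theta}}$, so~(\ref{eq:Y}) holds with ${N+\theta}$ in place of $N$.
We may assume ${J\leq\mu_0/L^2}$.
We apply Lemma~\ref{lem:Ito} with ${\nu=v_N-v^*}$ and ${f(x)=\phi_\epsilon(x/L)/L}$, for which the right side of~(\ref{eq:Ito}) is $O(L^{-3})$.
Since ${\nu^2\geq2f\nu-f^2}$:
\begin{equation}
    J \geq \av{f'(Y)-f(Y)^2}-O(L^{-3}).
\end{equation}
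With~(\ref{eq:subsolution}), this gives ${I_L\geq\mu_0-2\epsilon-o(1)}$, where $\epsilon$ is arbitrary.

{\em Step 3: one CAV achieves ${I_L\leq\mu_0+o(1)}$ with ${\theta=0}$.}
Let ${\epsilon=L^{-1/5}}$.
Define $m$ by smoothing ${\min\{\max\{x-\sqrt\epsilon,\epsilon\},1/\epsilon\}}$ with a standard mollifier supported in ${[-\epsilon,\epsilon]}$.
Then ${0\leq m'\leq1}$, ${|m''|\leq C/\epsilon}$, ${m(x)=\epsilon}$ for ${x\leq\sqrt\epsilon}$, and:
\begin{equation}
    m(x) \geq x-(x-1/\epsilon)_+-2\sqrt\epsilon.
\label{eq:m}
\end{equation}
Let ${f(x)=\phi(m(x/L))/L}$.
From~(\ref{eq:Riccati}) and ${\phi''=2\phi\phi'-1}$:
\begin{equation}
    \|f^{(j)}\| \leq C(\epsilon L)^{-j-1}, \quad j=0,1,2.
\label{eq:fbounds}
\end{equation}
We use the filter~(\ref{eq:filter}) with ${A=1/\Th}$, ${B=0}$ and ${V(D)=v^*+f(D-\Dsf-\Th v^*)}$, starting from ${v=v^*}$, ${z=L}$.
Then ${\dot{z}=w-\nu}$, where ${\nu=v-v^*+\Th u}$ equals:
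\begin{equation}
    \nu = \min\big\{f\big(z+\Th(v-v^*)\big),\,w+\alpha z\big\}.
\end{equation}
For large $L$ we have ${v^*+\nu\in[0,\bar{v}]}$, hence ${v\in[0,\bar{v}]}$.
The filter is inactive if ${z\geq\bar{v}/\alpha}$.

If ${z\leq\sqrt\epsilon L/2}$, then ${\nu\leq-\beta}$ with ${\beta=c/(\epsilon L)}$.
Integrating from the last visit to this level gives ${z\geq\sqrt\epsilon L/2-R_\beta}$ at all times.
Similarly, ${\nu\geq\beta'=c/(\sqrt\epsilon L)}$ if ${z\geq L/\epsilon}$, so ${z\leq L/\epsilon+R_{\beta'}}$.
Lemma~\ref{lem:tail} yields, at all times:
\begin{align}
\begin{split}
    \Prob(z<\bar{v}/\alpha) & \leq Ce^{-c/\sqrt\epsilon}, \\
    \E(z/L-1/\epsilon)_+ & \leq C\sqrt\epsilon.
\end{split}
\label{eq:tails}
\end{align}
Consequently, ${\av{(\nu-f(z))^2}=O(L^{-16/5})}$ and ${\av{|\nu|}=O(L^{-4/5})}$.
We use ${\nu^2=2f\nu-f^2+(\nu-f)^2}$, Lemma~\ref{lem:Ito} with ${Y=z}$, and~(\ref{eq:fbounds}):
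\begin{equation}
    \av{\nu^2} = \av{f'(z)-f(z)^2}+O(L^{-12/5}).
\end{equation}
As ${\phi'>0}$ and ${m'\leq1}$,~(\ref{eq:Riccati}) gives ${L^2(f'(z)-f(z)^2)\leq\mu_0-m(z/L)}$.
Also, ${J\leq\av{\nu^2}}$ because ${v-v^*=G\nu}$.
The claim follows from~(\ref{eq:m}) and~(\ref{eq:tails}).

{\em Step 4: one CAV achieves ${I_L\leq\mu_\infty+o(1)}$ if ${\theta/L^2\to\infty}$.}
We construct a continuous path ${\tilde{y}\leq X^L}$ with slopes in ${\mathcal{I}=[-v^*L,(\bar{v}-v^*)L]}$.
The CAV starts at speed $v^*$ and realizes ${X_1+\Th\dot{X}_1=L\tilde{y}(t/L^2)}$.
It is then safe, it obeys the speed and input bounds, and $I_L$ is at most the long-run mean of ${\dot{\tilde{y}}^2+X^L-\tilde{y}}$ in scaled time.

Divide scaled time into blocks of length ${S=\min\{\theta/L^2-1,\sqrt{L}\}}$, which tends to infinity.
The path ${b(t)=\min_{|r|\leq1}X^L(t+r)}$ lies below $X^L$ and has slopes in $\mathcal{I}$.
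On the block ${[0,S]}$, let $y$ be the minimizer~(\ref{eq:hull}) for $X^L$ and ${\lambda=1}$, and let $F$ be its cost.
Set:
\begin{equation}
    \tilde{y} = \begin{cases}
        ty+(1-t)b(0), & t\in[0,1], \\
        y, & t\in[1,S-1], \\
        (S-t)y+(1-S+t)b(S), & t\in[S-1,S].
    \end{cases}
\label{eq:glue}
\end{equation}
If the slopes of this path leave $\mathcal{I}$, use ${\tilde{y}=b}$ on the block instead.
In both cases ${\tilde{y}\leq X^L}$, and ${\tilde{y}=b}$ at the endpoints.
Repeating this on every block therefore gives a path of the required kind for every admissible profile.
The preview needed is at most ${(S+1)L^2\leq\theta}$.

To estimate the cost, let ${Q(t)=R_{1/L}(L^2t)/L}$.
This variable has exponential tails uniformly in $L$, and:
\begin{equation}
    |X^L(s)-X^L(t)| \leq |s-t|+Q(t).
\label{eq:Q}
\end{equation}
Since ${e_{X^L}\leq y\leq X^L}$, the values of $y$ and $X^L$ on ${[0,1]}$, and $b(0)$, lie within ${2+Q(0)}$ of $X^L(0)$.
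The same holds at the other end.
With ${M=4+2\max\{Q(0),Q(S)\}}$, the path~(\ref{eq:glue}) thus satisfies ${|\dot{\tilde{y}}|\leq|\dot{y}|+M}$ and ${X^L-\tilde{y}\leq M}$ on the two end intervals.
By Young's inequality, its cost is at most ${(1+S^{-1/2})F+C\sqrt{S}M^2}$.

As ${|\dot{y}|\leq S/2}$, the path $b$ is used only if ${M\geq cL}$.
This has probability at most $Ce^{-cL}$ and costs at most $CSL^2$.
Finally,~(\ref{eq:exact}) and stationarity give:
\begin{equation}
    \frac{\E F}{S} \leq \E\sup_{r\in\R}\big\{-X^L(r)-r^2/4\big\} \to \mu_\infty.
\end{equation}
The convergence follows from Lemma~\ref{lem:tail}: by~(\ref{eq:Q}), the supremum lies in ${[0,1+Q(0)]}$ and is attained where ${r^2/4-|r|\leq Q(0)}$.
The expected cost per unit scaled time is therefore at most ${\mu_\infty+o(1)}$.

{\em Step 5: from $I_L$ to~(\ref{eq:optimal}).}
With ${L=3\Delta/(2\mu)}$, Steps 1 and 2 give ${L^2J\geq\mu/3-o(1)}$, which is the lower bound.
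For the upper bound, let $(j,\delta)$ be any limit point of ${(L^2J,\av{z}/L)}$ for the controllers of Step 3 or 4.
Applying the corresponding lower bound at the scale $sL$ gives:
\begin{equation}
    j+\delta \leq \mu \leq s^2j+\delta/s, \quad \forall s>0.
\end{equation}
The right side is thus minimal at ${s=1}$, so ${j=\mu/3}$ and ${\delta=2\mu/3}$.
For fixed ${\epsilon\in(0,1)}$, the choice ${L=3(1-\epsilon)\Delta/(2\mu)}$ ensures ${\av{z}\leq\Delta}$ for large $\Delta$, with ${J\sim\mu/(3L^2)}$.
We let ${\epsilon\to0}$ and pass to $N$ vehicles by Lemma~\ref{lem:string}(b).

{\em Step 6: acceleration.}
Let ${\ell=36\Delta^2}$ and ${\mathcal{D}f(t)=f(t+2\ell)-2f(t+\ell)+f(t)}$.
By Lemma~\ref{lem:tail}, ${\E|\mathcal{D}X|\sim2\sqrt{\ell/\pi}}$, which exceeds $6\Delta$ for large $\Delta$.
By~(\ref{eq:Y}), ${\av{|\mathcal{D}(X-X_N)|}\leq5\Delta}$ for large $\Delta$.
Since $\mathcal{D}X_N$ is the integral of $\dot{v}_N$ against a nonnegative kernel of mass $\ell^2$, we get ${\Delta\leq\av{|\mathcal{D}X_N|}\leq\ell^2\sqrt{\Ja}}$.
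That is, ${\Ja\geq c/\Delta^6}$.
\end{proof}

\end{document}
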